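\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{pr}{Proposition}[section]
\newtheorem{tm}[pr]{Theorem}
\newtheorem{lm}[pr]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[pr]{Remark}
\newtheorem{ass}[pr]{Assumption}
\numberwithin{equation}{section}

\title{A short proof of the control of blow-up profiles for the mass-critical
focusing nonlinear Schr\"odinger equation on bounded planar domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the focusing cubic Schr\"odinger equation on a smooth bounded planar
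domain, with Dirichlet boundary conditions. Gagnon and Le Balc'h proved that,
near the sufficiently concentrated blow-up profiles of Burq--G\'erard--Tzvetkov
and Godet, blow-up can be prevented by a feedback acting in any open set that
contains the blow-up points. We derive their theorem from one identity: for an
explicit feedback, a translation of the state turns the closed-loop system into
the uncontrolled equation with small mass. No fixed point and no stability
estimate is needed. If the linear equation is small-time null-controllable, the
same identity gives null-controllability near these profiles, by controls that
are restrictions of $H^2\cap H^1_0$ functions to the control region. These
functions can be taken to vanish outside the region under a slightly stronger
geometric assumption, but not in general.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The mass-critical equation and its blow-up profiles}

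Throughout, $\Omega\subset\R^2$ is a smooth bounded domain and $F(z)=|z|^2z$. The
uncontrolled equation is
\begin{equation}\label{eq:free}
\begin{cases}
i\partial_t\psi+\Delta\psi=-F(\psi)&\text{in }(0,T)\times\Omega,\\
\psi=0&\text{on }(0,T)\times\partial\Omega,\\
\psi(0)=\psi_0&\text{in }\Omega.
\end{cases}
\end{equation}
We work in $H=H^2(\Omega)\cap H^1_0(\Omega)$ with the norm
$\|f\|_H=\|\Delta f\|_{L^2}$, which is equivalent to the $H^2$ norm. A
\emph{solution} is a continuous $H$-valued function of time that satisfies the
equation in the sense of distributions. The group $U(t)=e^{it\Delta}$ is unitary
on $L^2(\Omega)$ and on $H$. Since $H^2(\Omega)$ is an algebra, $F$ maps $H$ to
$H$ and
\begin{equation}\label{eq:lip}
\|F(f_1)-F(f_2)\|_H\le C\big(\|f_1\|_H^2+\|f_2\|_H^2\big)\|f_1-f_2\|_H .
\end{equation}

Let $Q$ be the ground state, that is, the positive radial $H^1$ solution of
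$-\Delta Q+Q=Q^3$ in $\R^2$ \cite{Wei83,Kwo89}. It is smooth and, for some
$C,D>0$,
\begin{equation}\label{eq:Q}
|\partial^\alpha Q(y)|\le Ce^{-D|y|},\qquad y\in\R^2,\ |\alpha|\le2 .
\end{equation}
Below the mass of $Q$ there is no blow-up. The conservation laws and Weinstein's
inequality bound the $H^1$ norm, and the logarithmic inequality of Brezis and
Gallou\"et then bounds the $H^2$ norm on bounded time intervals. This gives the
following classical result; see also \cite{PR07}.

\begin{tm}[\cite{BG80,Wei83}]\label{tm:gwp}
If $\psi_0\in H$ and $\|\psi_0\|_{L^2(\Omega)}<\|Q\|_{L^2(\R^2)}$, then
\eqref{eq:free} has a unique solution in $C([0,\infty);H)$.
\end{tm}

Solutions that blow up at prescribed points were built by Merle \cite{Mer90} in
the whole space. On a domain they are due to Burq, G\'erard and Tzvetkov for one
point and to Godet for several. We use the same normalization of the blow-up time
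as \cite[Theorem~1.3]{GLB25}.

\begin{tm}[\cite{BGT03,God11}]\label{tm:profile}
Let $x_1,\dots,x_n\in\Omega$ be distinct. There are $c,\kappa,\lambda_*>0$ and
functions $\varphi_k\in C_c^\infty(\Omega;[0,1])$, with disjoint supports and
equal to $1$ near $x_k$, such that the following holds. For each
$\lambda\ge\lambda_*$, equation \eqref{eq:free} has a solution
$\phi_\lambda=R_\lambda+r_\lambda\in C([0,T_\lambda);H)$ which blows up at
$x_1,\dots,x_n$ at a time $T_\lambda\in(0,c\lambda^{-2})$, where
\begin{gather}
R_\lambda(t,x)=\frac1{\lambda(T_\lambda-t)}\sum_{k=1}^n
e^{\frac{i(4-\lambda^2|x-x_k|^2)}{4\lambda^2(T_\lambda-t)}}\varphi_k(x)\,
Q\Big(\frac{x-x_k}{\lambda(T_\lambda-t)}\Big),\label{eq:R}\\
\|r_\lambda(t)\|_{H^2}\le c\,e^{-\frac{\kappa}{\lambda(T_\lambda-t)}}.\label{eq:r}
\end{gather}
\end{tm}

From now on the points $x_k$ and the profiles $\phi_\lambda$ are fixed. Given an
open set $\omega\subset\Omega$, the controlled equation is
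\begin{equation}\label{eq:control}
\begin{cases}
i\partial_t\psi+\Delta\psi=-F(\psi)+v\ind_\omega&\text{in }(0,T)\times\Omega,\\
\psi=0&\text{on }(0,T)\times\partial\Omega,\\
\psi(0)=\psi_0&\text{in }\Omega,
\end{cases}
\end{equation}
with $0<T\le\infty$. Supports of controls are taken in the open cylinder
$(0,T)\times\Omega$.

\subsection{Control of the blow-up profiles}

A \emph{feedback law} is a continuous map $\K:[0,\infty)\times H\to H$ which is
Lipschitz on bounded subsets of $H$, uniformly in time. The main purpose of this
paper is a short proof of the following theorem of Gagnon and Le Balc'h
\cite[Theorem~1.5]{GLB25}. The form given here is stronger than theirs, in which
$\|w_0\|_{H^2}<\delta$ for some $\delta>0$.

\begin{tm}\label{tm:main1}
Let $\omega\subset\Omega$ be an open set containing $x_1,\dots,x_n$, and let
$0<\delta<\|Q\|_{L^2(\R^2)}$. There is $\lambda_0>0$ such that, for each
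$\lambda\ge\lambda_0$, there is a feedback law $\K_\lambda$ with the following
property. For every $w_0\in H$ with $\|w_0\|_{L^2(\Omega)}<\delta$, system
\eqref{eq:control} with
\[
\psi_0=\phi_\lambda(0)+w_0,\qquad v(t)=\K_\lambda(t,\psi(t)),
\]
has a unique global solution $\psi\in C([0,\infty);H)$. The control $v$ belongs
to $L^\infty(0,\infty;H)$ and is supported in $(0,T_\lambda)\times\omega$.
\end{tm}

The second result concerns steering to zero, and requires a hypothesis on the
linear equation.

\begin{ass}\label{ass:stnc}
The linear equation is small-time null-controllable from $\omega$: given $T>0$
and $y_0\in L^2(\Omega)$, one can find $v\in L^2((0,T)\times\omega)$ such that
the mild solution of $i\partial_ty+\Delta y=v\ind_\omega$, $y(0)=y_0$, with
Dirichlet conditions, vanishes at time $T$.
\end{ass}

This holds under the geometric control condition \cite{Leb92}. In the disk, it
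holds as soon as $\omega$ contains all points of the disk near some boundary
point \cite{ALM16}.

\begin{tm}\label{tm:main2}
Let $\omega\subset\Omega$ be an open set containing $x_1,\dots,x_n$, and let
$T>0$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:stnc}, there are $\delta,\lambda_0>0$ such
that, for $\lambda\ge\lambda_0$ and $w_0\in H$ with $\|w_0\|_H<\delta$, there are
$v\in C([0,T];H)$ and a solution $\psi\in C([0,T];H)$ of \eqref{eq:control} with
\[
\psi(0)=\phi_\lambda(0)+w_0,\qquad\psi(T)=0 .
\]
\item[(ii)] If Assumption~\ref{ass:stnc} holds for an open set
$\omega'\subset\omega$ at positive distance from $\Omega\setminus\omega$, then
the same is true with $v$ itself supported in $(0,T)\times\omega$.
\end{enumerate}
\end{tm}

This is \cite[Theorem~1.7]{GLB25}, with a necessary correction concerning the
support of $v$, explained in the third comment below.

\subsection{Comments and generalizations}

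\begin{itemize}
\item \textbf{Comparison with the original proof.} The only earlier proof that we
know is that of \cite{GLB25}. A first feedback keeps the solution near
$\phi_\lambda$ until shortly before $T_\lambda$, and a second one damps it at a
large rate. Each stage requires its own fixed point, and the switching times, the
rate and two radii must be chosen compatibly. Here all of this is replaced by the
identity \eqref{eq:identity}. The outside results used for
Theorem~\ref{tm:main1} are \eqref{eq:Q} and Theorems~\ref{tm:gwp}
and~\ref{tm:profile}. They involve no control, and \cite{GLB25} uses them too.

\item \textbf{Origin of the ideas.} Cancelling the cubic term inside $\omega$,
and using the smallness of the profile outside $\omega$, are ideas of
\cite{GLB25}. Section~2.6 of that paper also treats the single datum
$\phi_\lambda(0)$ in open loop, by multiplying $\phi_\lambda$ by a cut-off.
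Translating the state by a function with values in the control space is a
standard step of the Agrachev--Sarychev method \cite{AS05,Shi06}, a method
applied to the cubic Schr\"odinger equation in \cite{Sar12}. On the circle, Niu
and Xiang \cite[Section~2]{NX26} use fast pulses to insert and remove large
functions supported in $\omega$. We claim no novelty for such translations. Our
observation is that one of them, made exact and written as a feedback, proves
Theorem~\ref{tm:main1}.

\item \textbf{Support of the null-control.} In Theorem~\ref{tm:main2}(i), the
force $v\ind_\omega$ vanishes outside $\omega$, but $v$ need not. Read literally,
\cite[Theorem~1.7]{GLB25} asks that $v\in L^\infty(0,T;H)$ itself be supported in
$(0,T)\times\omega$, under Assumption~\ref{ass:stnc} alone. We do not prove this,
because it is false for some $\omega$ (Proposition~\ref{pr:counter}). The
argument in \cite[Appendix~A.1]{GLB25} uses observability with a weight
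$a\in C_c^\infty(\omega)$. That case is covered by (ii), with
$\omega'=\{a\ne0\}$.

\item \textbf{Time of action.} Our feedback acts during $(0,T_\lambda/2]$, and
any shorter initial interval would do. The feedback of \cite{GLB25} also acts
from $t=0$ on perturbed data. Its first stage vanishes along $\phi_\lambda$
itself, whereas ours does not; this property is not part of their theorem.

\item \textbf{Other data and other dimensions.} The proof prevents blow-up for
every $\psi_0\in H$ such that
$\|\psi_0\|_{L^2(\Omega\setminus\omega)}<\|Q\|_{L^2(\R^2)}$, however large it is
in $\omega$ (Remark~\ref{rmk:general}). We do not discuss the three-dimensional
extensions sketched in \cite{GLB25}.
\end{itemize}

\subsection{Strategy of the proofs}

For large $\lambda$, the profile is already concentrated in $\omega$ at time $0$.
Hence $\psi_0=g+u_0$, where $g\in C_c^\infty(\omega)$ is large but independent of
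$w_0$, and $u_0$ is small. We let $u_0$ evolve on its own and switch $g$ off by
hand:
\[
\psi(t)=u(t)+\theta(t)g,\qquad\theta(0)=1,\qquad\theta(t)=0\ \text{ for }t\ge\tau .
\]
Outside $\supp g$ we have $\psi=u$. The error that $\psi$ makes in the equation
of $u$ is therefore supported in $\omega$, and can be taken as a control. Since
$u=\psi-\theta g$, this control is a function of $t$ and $\psi(t)$. For
Theorem~\ref{tm:main1}, $u$ is a global free solution. For
Theorem~\ref{tm:main2}, $u$ is a small trajectory steered to zero.

\section{Proof of the main results}

\subsection{A useful lemma}

Fix $\rho>0$ and $\chi\in C_c^\infty(\omega)$ such that $\chi=1$ on each ball
$B(x_k,\rho)$, and set
\[
g_\lambda=\chi R_\lambda(0)\in C_c^\infty(\omega).
\]

\begin{lm}\label{lm:small}
We have $\|\phi_\lambda(0)-g_\lambda\|_{H^2}\to0$ as $\lambda\to\infty$.
\end{lm}

\begin{proof}
Put $\ell=\lambda T_\lambda$. From $\lambda^2T_\lambda<c$ we get $\ell<c/\lambda$
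and $1/T_\lambda<c/\ell^2$. Thus $\ell\to0$ and, once $\ell\le1$, each space
derivative of \eqref{eq:R} at $t=0$ costs a factor at most $C\ell^{-2}$. Where
$\chi\neq1$, we have $|x-x_k|\ge\rho$ for all $k$. By \eqref{eq:Q} and
\eqref{eq:r},
\[
\|\phi_\lambda(0)-g_\lambda\|_{H^2}
\le\|(1-\chi)R_\lambda(0)\|_{H^2}+\|r_\lambda(0)\|_{H^2}
\le C\ell^{-5}e^{-D\rho/\ell}+ce^{-\kappa/\ell}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Removal of the profile in the control zone}

Let $g\in C_c^\infty(\omega)$ and $\tau>0$. Choose
$\theta\in C^\infty([0,\infty))$ with $\theta(0)=1$ and $\theta=0$ on
$[\tau,\infty)$. Put $h(t)=\theta(t)g$ and define
\begin{equation}\label{eq:K}
\K(t,f)=(i\partial_t+\Delta)h(t)+F(f)-F\big(f-h(t)\big),\qquad t\ge0,\ f\in H .
\end{equation}

\begin{pr}\label{pr:shift}
The map $\K$ is a feedback law, and $\K(t,f)(x)=0$ if $t\ge\tau$ or
$x\notin\supp g$. Moreover, for any control $\tilde v$, the following are
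equivalent:
\begin{enumerate}
\item[(a)] $\psi$ solves \eqref{eq:control} with datum $\psi_0$ and control
$\tilde v+\K(t,\psi(t))$;
\item[(b)] $u=\psi-h$ solves \eqref{eq:control} with datum $\psi_0-g$ and control
$\tilde v$.
\end{enumerate}
\end{pr}

\begin{proof}
The function $h$ is smooth and compactly supported in $[0,\infty)\times\omega$,
so $\K$ is a feedback law by \eqref{eq:lip}. If $t\ge\tau$ or $x\notin\supp g$,
then $h$ and its derivatives vanish at $(t,x)$, and so does \eqref{eq:K}. In
particular $\K\ind_\omega=\K$. With $u=\psi-h$, definition \eqref{eq:K} therefore
reads
\begin{equation}\label{eq:identity}
(i\partial_t+\Delta)\psi+F(\psi)-\K(t,\psi)\ind_\omega
=(i\partial_t+\Delta)u+F(u).
\end{equation}
Since $h(0)=g$, the equivalence follows.
\end{proof}

\subsection{The global solution: end of the proof of Theorem~\ref{tm:main1}}

\begin{proof}[Proof of Theorem~\ref{tm:main1}]
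By Lemma~\ref{lm:small}, there is $\lambda_0\ge\lambda_*$ such that
$\|\phi_\lambda(0)-g_\lambda\|_{L^2}\le\|Q\|_{L^2}-\delta$ for
$\lambda\ge\lambda_0$. Let $\K_\lambda$ be the law \eqref{eq:K} with
$g=g_\lambda$ and $\tau=T_\lambda/2$. It does not depend on $w_0$. The function
\[
u_0=\phi_\lambda(0)-g_\lambda+w_0\in H
\]
satisfies $\|u_0\|_{L^2}<\|Q\|_{L^2}$. By Theorem~\ref{tm:gwp}, equation
\eqref{eq:free} has a unique solution $u\in C([0,\infty);H)$ with $u(0)=u_0$. By
Proposition~\ref{pr:shift} with $\tilde v=0$, the function $\psi=u+h$ is the
unique global solution of the closed-loop system. The control
$v(t)=\K_\lambda(t,\psi(t))$ is continuous with values in $H$, and is supported
in $(0,T_\lambda/2]\times\supp\chi$. In particular it is bounded in $H$.
\end{proof}

\begin{rmk}\label{rmk:general}
Let $\psi_0\in H$ satisfy
$\|\psi_0\|_{L^2(\Omega\setminus\omega)}<\|Q\|_{L^2}$. Since
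$C_c^\infty(\omega)$ is dense in $L^2(\omega)$, some $g\in C_c^\infty(\omega)$
satisfies $\|\psi_0-g\|_{L^2(\Omega)}<\|Q\|_{L^2}$. By the same proof, for any
$\tau>0$ the law \eqref{eq:K} yields a global solution from $\psi_0$, and from
every other datum in $H$ at $L^2$ distance less than $\|Q\|_{L^2}$ from $g$.
\end{rmk}

\subsection{Null-controllability: end of the proof of Theorem~\ref{tm:main2}}

We need a result for small data, which is proved in Appendices~\ref{sec:lin}
and~\ref{sec:nonlin}.

\begin{pr}\label{pr:local}
Suppose that Assumption~\ref{ass:stnc} holds for an open set
$\omega'\subset\omega$, and let $a\in C^\infty(\overline\Omega;[0,1])$ equal $1$
on $\omega'$. For each $T>0$ there is $\delta_T>0$ with the following property.
If $\|u_0\|_H\le\delta_T$, there are a control $\tilde v\in C([0,T];H)$,
vanishing wherever $a$ does, and an associated solution $u\in C([0,T];H)$ of
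\eqref{eq:control} with $u(0)=u_0$ and $u(T)=0$.
\end{pr}

\begin{proof}[Proof of Theorem~\ref{tm:main2}]
In case (i), take $\omega'=\omega$ and $a=1$. In case (ii), take $a$ equal to $1$
on $\omega'$ and to $0$ near $\Omega\setminus\omega$. Let $0<\delta<\delta_T$. By
Lemma~\ref{lm:small}, for all large $\lambda$ and all $\|w_0\|_H<\delta$, the
function $u_0=\phi_\lambda(0)-g_\lambda+w_0$ satisfies $\|u_0\|_H\le\delta_T$.
Let $(u,\tilde v)$ be given by Proposition~\ref{pr:local}. By
Proposition~\ref{pr:shift} with $g=g_\lambda$ and $\tau=T/2$, the pair
\[
\psi=u+h,\qquad v=\tilde v+\K(t,\psi(t))
\]
solves \eqref{eq:control}, with $\psi(0)=\phi_\lambda(0)+w_0$ and $\psi(T)=0$.
Both functions lie in $C([0,T];H)$. In case (ii), both terms of $v$ are supported
in $(0,T)\times\omega$.
\end{proof}

\appendix
\section{Appendix}

Nothing below is used for Theorem~\ref{tm:main1}. As in \cite{GLB25}, the proof
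of Proposition~\ref{pr:local} combines the Hilbert Uniqueness Method
\cite{Lio88}, the use of a time cut-off to preserve regularity \cite{EZ10}, and
the perturbation argument of \cite{Zua90}. We prove the regularity step directly,
for a weight that is only bounded. We write $X=C([0,T];H)$, and
$\langle\cdot,\cdot\rangle$ for the $L^2$ product, linear in its first argument.

\subsection{Control of the linear equation}\label{sec:lin}

By Duhamel's formula, null-controllability from $\omega$ in time $T$ means that
$v\mapsto\int_0^TU(-t)(v(t)\ind_\omega)\,dt$ maps $L^2((0,T)\times\omega)$ onto
$L^2(\Omega)$. This holds if and only if the adjoint map is bounded below. So
Assumption~\ref{ass:stnc} is equivalent to
\begin{equation}\label{eq:obs}
\inf_{\|f\|_{L^2}=1}\int_0^T\!\!\int_\omega|U(t)f|^2\,dx\,dt>0
\qquad\text{for every }T>0 .
\end{equation}

\begin{lm}\label{lm:linear}
Under the hypotheses of Proposition~\ref{pr:local}, there are bounded linear maps
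$L,V:H\to X$ such that, for each $y\in H$, the function $Vy$ vanishes wherever
$a$ does, and
\[
(i\partial_t+\Delta)Ly=(Vy)\ind_\omega,\qquad(Ly)(0)=y,\qquad(Ly)(T)=0 .
\]
\end{lm}

\begin{proof}
Let $b=a\ind_\omega$, and let $\eta\in C_c^\infty((0,T);[0,1])$ equal $1$ on
$[T/3,2T/3]$. Define uniformly bounded, strongly continuous families of operators
on $L^2(\Omega)$ by
\[
B_s=U(-s)\,b\,U(s),\qquad G_t=\int_t^T\eta(s)B_s\,ds,\qquad
E_t=\eta(t)B_t+\int_t^T\eta'(s)B_s\,ds .
\]
Since $b\ge\ind_{\omega'}$, inequality \eqref{eq:obs} for $\omega'$ in time
$T/3$, applied to $U(T/3)f$, shows that $G_0$ is coercive. Hence $G_0$ is
invertible on $L^2(\Omega)$.

For $f,\zeta\in H$ we have
$\frac{d}{ds}\langle B_sf,\zeta\rangle
=i\langle B_s\Delta f,\zeta\rangle-i\langle B_sf,\Delta\zeta\rangle$.
Multiplying by $\eta$ and integrating by parts on $[t,T]$ gives
$\langle G_tf,\Delta\zeta\rangle=\langle G_t\Delta f-iE_tf,\zeta\rangle$. As
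$\Delta$ is self-adjoint with domain $H$, it follows that $G_tf\in H$ and
\[
\Delta G_tf=G_t\Delta f-iE_tf .
\]
Thus $t\mapsto G_tf$ lies in $X$, with norm at most $C\|f\|_H$. Also, for
$\mu>0$,
\[
(\mu-\Delta)G_0=\big(G_0+iE_0(\mu-\Delta)^{-1}\big)(\mu-\Delta)\quad\text{on }H .
\]
Since $\|(\mu-\Delta)^{-1}\|_{L^2\to L^2}\le1/\mu$, the first factor on the right
is invertible on $L^2(\Omega)$ for large $\mu$. So $G_0$ is an isomorphism of
$H$. The maps
\[
(Ly)(t)=U(t)G_tG_0^{-1}y,\qquad(Vy)(t)=-i\eta(t)\,a\,U(t)G_0^{-1}y
\]
have the required properties, because $G_T=0$ and
$\partial_tG_tf=-\eta(t)B_tf$.
\end{proof}

\subsection{Control of the nonlinear equation}\label{sec:nonlin}

\begin{proof}[Proof of Proposition~\ref{pr:local}]
For $u\in X$, define elements of $X$ by
\[
N(u)(t)=-i\int_t^TU(t-s)F(u(s))\,ds,\qquad
\Phi(u)=N(u)+L\big(u_0-N(u)(0)\big).
\]
Then $\Phi(u)(0)=u_0$, $\Phi(u)(T)=0$, and
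\[
(i\partial_t+\Delta)\Phi(u)=-F(u)+\tilde v\ind_\omega,\qquad
\tilde v=V\big(u_0-N(u)(0)\big).
\]
It therefore suffices to find a fixed point of $\Phi$. By \eqref{eq:lip} and
Lemma~\ref{lm:linear}, there is $M>0$, independent of $u_0$ and $r$, such that
$\|\Phi(0)\|_X\le M\|u_0\|_H$ and $\Phi$ is $Mr^2$-Lipschitz on the ball
$\{\|u\|_X\le r\}$. Choose $r$ with $Mr^2=1/2$ and put $\delta_T=r/(2M)$. If
$\|u_0\|_H\le\delta_T$, then $\Phi$ is a contraction of this ball into itself.
\end{proof}

\subsection{On the support of the null-control}

This last part is independent of the proofs above. It shows that the conclusion
of Theorem~\ref{tm:main2}(ii) can fail under Assumption~\ref{ass:stnc} alone.

\begin{pr}\label{pr:counter}
Let $\Omega=\D$ be the unit disk. There is an open set $\omega\subset\D$,
containing $x_1,\dots,x_n$ and satisfying Assumption~\ref{ass:stnc}, and a proper
linear subspace $Y$ of $H$, with the following property. If
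$v\in L^\infty(0,T;H)$ vanishes almost everywhere outside $(0,T)\times\omega$,
and $\psi\in C([0,T];H)$ solves \eqref{eq:control} with $\psi(T)=0$, then
$\psi_0\in Y$. In particular, the data that such controls steer to zero contain
no ball of $H$.
\end{pr}

\begin{proof}
Write $q(T,A,f)=\int_0^T\!\int_A|U(t)f|^2\,dx\,dt$, where $f$ always has unit
$L^2$ norm. We use three facts from \cite{ALM16} (Section~1.3, Theorem~1.2 and
Corollary~1.1 of the arXiv version).
\begin{enumerate}
\item[(1)] There is an orthonormal sequence of Dirichlet eigenfunctions whose
$L^2$ norms on each compact subset of $\D$ tend to $0$.
\item[(2)] If $Z\subset\D$ is compact and $T>0$, then
$\inf_fq(T,\D\setminus Z,f)>0$.
\item[(3)] Every weak limit of measures $q(1,\cdot,f_m)$ is absolutely continuous
in $\D$. As such a limit has no atom at $p\in\D$, it follows that
$\sup_fq(1,B(p,\varepsilon),f)\to0$ as $\varepsilon\to0$.
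\end{enumerate}

\noindent\textbf{Step 1: A sequence of points.} Let $j$ range over the integers
with $1-4^{-j}>\max_k|x_k|$. By (1), there are orthonormal eigenfunctions $e_j$
and functions $\zeta_j\in C_c^\infty(\{1-4^{-j}<|x|<1\})$ with
$\|e_j-\zeta_j\|_{L^2}\le2^{-j}$. Since
$H\hookrightarrow C^{1/2}(\overline\D)$, we can choose a finite set
$P_j\subset\supp\zeta_j$ so dense in $\supp\zeta_j$ that
$|\langle w,\Delta\zeta_j\rangle|\le2^{-j}\|w\|_H$ whenever $w\in H$ vanishes on
$P_j$. For such $w$,
\begin{equation}\label{eq:c1}
|\langle\Delta w,e_j\rangle|\le2^{1-j}\|w\|_H .
\end{equation}
For an arbitrary $w\in H$, we have $|w|\le C2^{-j}\|w\|_H$ on $\supp\zeta_j$,
because $w$ vanishes on $\partial\D$. Moreover
$|\Delta F(w)|\le C|w|\,(|w||\Delta w|+|\nabla w|^2)$, and the last factor has
$L^2$ norm at most $C\|w\|_H^2$. Splitting $e_j=\zeta_j+(e_j-\zeta_j)$, we get
\begin{equation}\label{eq:c2}
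|\langle\Delta F(w),e_j\rangle|\le C2^{-j}\|w\|_H^3 .
\end{equation}

\noindent\textbf{Step 2: The set $\omega$.} List the points of $\bigcup_jP_j$ as
$p_1,p_2,\dots$, so that $|p_m|\to1$. We choose inductively closed disks
$Z_m\subset\D\setminus\{x_1,\dots,x_n\}$ of positive radius centred at $p_m$,
starting from any such $Z_1$. Given $Z_1,\dots,Z_m$, the number
\[
c_m=\inf_fq\big(1/m,\ \D\setminus(Z_1\cup\dots\cup Z_m),\ f\big)
\]
is positive by (2). By (3), we can take $Z_{m+1}$ so small that
$\sup_fq(1,Z_{m+1},f)\le2^{-m-1}\min(c_1,\dots,c_m)$. The disks accumulate only
at $\partial\D$, so $\omega=\D\setminus\bigcup_mZ_m$ is open. By construction
$q(1/m,\omega,f)\ge c_m/2$ for all $m$ and $f$, so \eqref{eq:obs} holds.

\medskip
\noindent\textbf{Step 3: Conclusion.} Let $v$ and $\psi$ be as in the statement.
For almost every $t$, the continuous function $v(t)$ vanishes on every $Z_m$,
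hence on every $P_j$. Duhamel's formula gives
$\psi_0=i\int_0^TU(-t)\big(v(t)-F(\psi(t))\big)\,dt$. By \eqref{eq:c1} and
\eqref{eq:c2}, $\psi_0$ belongs to
\[
Y=\Big\{y\in H:\ \sup_j2^j|\langle\Delta y,e_j\rangle|<\infty\Big\}.
\]
This subspace is proper, since it does not contain $\Delta^{-1}\sum_je_j/j$.
\end{proof}

\end{document}
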